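# The Price of Convex Uncertainty Sets for Multi-stage Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint can be enforced by requiring feasibility on a convex uncertainty set of high probability. In convex static and two-stage problems, the convexity of that set costs nothing. We determine what it costs when decisions adapt over many stages and the set is chosen optimally for the problem. For covering problems with $T$ independent stages, the worst-case ratio between the robust and chance-constrained optima is exactly $T$. If all $d$ uncertain components are independent, with arbitrary marginals, the worst-case ratio over all horizons is $(\log d)^{2+o(1)}$, provided the risk level may grow by a factor $1+1/d$. For Gaussian data with any covariance and arbitrary convex constraints, the loss is at most an $O(\log d)$ rescaling of the deviations from the mean. The upper bounds extend to Bayesian credible sets. The lower bounds hold for linear programs with known distributions, so more data cannot remove them.

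## 1 Introduction

Robust optimization (RO) replaces an uncertain constraint by the requirement that it hold throughout an uncertainty set $\Xi$. The set is usually convex, because convex duality is what makes robust counterparts computable [1]. It is often chosen so that robust feasibility implies a chance constraint. Bertsimas, Gupta and Kallus [2] obtain such sets from hypothesis tests. Chen, Ma and Ji [3] obtain them from Bayesian credible intervals, under several assumptions on the dependence among the marginals. They close by asking how a *multi-stage* distributionally robust chance constraint can be reformulated as a multi-stage RO problem. We determine how accurate such a reformulation can be.

Let $\tilde\xi=(\tilde\xi_1,\dots,\tilde\xi_T)\in\mathbb R^d$ have law $\mathbb P$ and be revealed in $T$ stages. A *policy* is a map $x(\xi)=(x_0,x_1(\xi_{\le1}),\dots,x_T(\xi_{\le T}))$. Its cost is $g(\xi,x(\xi))$, where $g$ is convex and equals $+\infty$ when a constraint is violated. The chance-constrained and robust values are

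$$z_{CC}(\epsilon)=\inf\big\{z:\ \mathbb P\big(g(\tilde\xi,x(\tilde\xi))\le z\big)\ge1-\epsilon\text{ for some policy }x\big\},\tag{1}$$

$$z_{RO}(\Xi)=\inf_{x}\ \sup_{\xi\in\Xi}\ g(\xi,x(\xi)).\tag{2}$$

In [2,3] the constraint is concave in $\xi$, and $\Xi$ may have very small probability. This is no longer possible here. An adaptive robust policy can fail outside its uncertainty set [4], and the choice $g=\operatorname{dist}(\xi,\Xi)$ shows that a closed convex set implies every convex chance constraint only if $\mathbb P(\Xi)\ge1-\epsilon$. The best convex robust reformulation therefore has value

$$z_{RO}(\epsilon)=\inf\{z_{RO}(\Xi):\ \Xi\text{ convex and Borel},\ \mathbb P(\Xi)\ge1-\epsilon\}.\tag{3}$$

The set in (3) may depend on both $\mathbb P$ and $g$, and its complexity is unrestricted.

Without the word "convex", (3) equals (1). The two also agree when $T=1$, since for fixed $x_0$ the realizations admitting a recourse of cost at most $z$ form a convex set; compare [5]. For $T\ge2$ this argument fails. A convex set contains averages of scenarios, and a decision maker who sees an average stage by stage does not know which scenarios were averaged. We call $z_{RO}/z_{CC}$ the *price of convexity*.

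Earlier approximation bounds for multi-stage RO take the uncertainty set as given and compare classes of policies on it [6,7]. Sets of prescribed probability are learned from data in [8,9], and a separate neighborhood of each sample path is used in [10]. We know of no earlier bound on the loss incurred by the best convex set. Our results show that it is governed by the dependence structure. The first three concern covering problems, a class containing the multi-stage linear model with uncertain demand studied in [7].

- **General dependence.** The price can be of order $d$, already for $T=2$ (Example 1).
- **Independent stages.** The worst-case price is exactly $T$ (Theorems 1 and 3). The lower bound persists if $\Xi$ only needs to have probability $1\%$.
- **Independent marginals.** For each $\epsilon\le1/2$ and all large $d$, Theorems 2 and 4 give the following, with absolute constants $c,C>0$:

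$$c\,\frac{\log^2d}{(\log\log d)^6}\ \le\ \sup\frac{z_{RO}\big((1+1/d)\epsilon\big)}{z_{CC}(\epsilon)}\ \le\ C\,\frac{\log^2d}{\log\log d}.\tag{4}$$

- **Gaussian distributions.** For every convex problem and fixed $\epsilon\le0.05$, some convex set of probability $1-\epsilon$ is robustly feasible after contraction about the mean by $O(\log d)$ (Theorem 5). The usual confidence ellipsoid can require a contraction of order $\sqrt d$.

The supremum in (4), our main result, is over all horizons, marginals and covering problems.

The proofs borrow from online algorithms. Rubinstein [11] uses a conditional probability as a potential, and a union bound over small selected sets, in selection problems with downward-closed constraints. Squared logarithms also appear in that literature [11–13], although we know of no reduction between those problems and ours. Our lower bound uses the random color lists of Halldórsson and Szegedy [14], and an elimination of candidates in the spirit of online load balancing [15]. The Gaussian result is an online relative of Talagrand's convexity problem, solved by Hua, Song and Tudose [16]. It uses convex-order duality, as they do, and chaining with mutual information [17,18].

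We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $\Phi$ for the standard normal distribution function. Vector inequalities are componentwise. If $h$ is a history, $hy$ is its extension by $y$. Throughout, $d\ge2$ and $J=\lceil\log_2d\rceil$.

Section 2 relates robust policies to online decompositions. Section 3 constructs the uncertainty sets, and Section 4 proves the lower bounds. Section 5 treats Gaussian distributions, Section 6 applies the results to credible sets, and Section 7 concludes.

## 2 Prerequisites

The first assumption is in force throughout. The second defines *covering problems* and is used in Sections 3, 4 and 6.1.

**Assumption 1.** The function $g$ takes values in $(-\infty,+\infty]$ and is lower semicontinuous and jointly convex.

**Assumption 2.** The law $\mathbb P$ is supported on $\mathbb R^d_+$. The function $g$ is nonnegative, positively homogeneous in $(\xi,x)$, and nondecreasing in $\xi$.

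For example, $g$ may be a nonnegative linear cost, subject to $x$ lying in a polyhedral cone and to demand constraints $\sum_{s\le t}B_{ts}x_s\ge\xi_t$.

Policies are universally measurable. We call a Borel set $A$ *safe at cost $z$* for a policy $x$ if $g(y,x(y))\le z$ on $A$. Under Assumption 2 we take $A\subseteq\mathbb R^d_+$. By Lusin's theorem, at an arbitrarily small loss of probability we may take $A$ compact and $x$ continuous on $A$.

### 2.1 From Decompositions to Policies

A *causal map* is a random map $Y(\xi)=Y(\xi,U)$ whose first $t$ stages depend only on $\xi_{\le t}$ and on independent auxiliary randomness $U$.

**Lemma 1.** Let $A$ be safe at cost $z$ for $x$.

(a) If $Y$ is a causal map with values in $A$ almost surely, and $(Y,x(Y))$ is integrable, then $\bar x(\xi)=\mathbb E\,x(Y(\xi))$ is a policy and $g(\mathbb EY(\xi),\bar x(\xi))\le z$.

(b) Under Assumption 2, if finitely many weights $w_y>0$, $y\in A$, satisfy $\sum w_yy\ge\xi$, then $g(\xi,\sum w_yx(y))\le z\sum w_y$.

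*Proof.* The decision $x_t(Y)$ depends only on $Y_{\le t}$, so $\bar x$ is a policy. The bound in (a) is Jensen's inequality. Part (b) follows from monotonicity and sublinearity. ∎

### 2.2 From Policies to Decompositions

For one linear program, every robust policy comes from a decomposition.

**Lemma 2.** For each finite nonempty $A\subset\mathbb R^d_+$ there is a linear covering problem with the following properties.

(a) If $\mathbb P(A)\ge1-\epsilon$, then $z_{CC}(\epsilon)\le1$.

(b) If $z_{RO}(\Xi)<z$, there is a causal map $Y:\mathbb R^d\to A$ with $z\,\mathbb EY(\xi)\ge\xi$ for all $\xi\in\Xi$.

*Proof.* Introduce a variable $x_t(h)\ge0$ for each $t$-stage prefix $h$ of a point of $A$. The cost is $x_0$, and the constraints are

$$x_{t-1}(h)=\sum_yx_t(hy),\qquad \sum_{h,y}x_t(hy)\,y\ge\xi_t,\qquad t\in[T].$$

The policy $x_t(h)=\mathbf 1\{h=\xi_{\le t}\}$ costs $1$ on $A$, which proves (a).

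For (b), take a policy of cost at most $z$ on $\Xi$. Given $Y_{<t}=h$, choose $Y_t=y$ with probability $x_t(hy)/x_{t-1}(h)$. If the denominator vanishes, or $\xi_{\le t}$ is not a prefix of a point of $\Xi$, continue arbitrarily within $A$. For $\xi\in\Xi$ we get $x_0\Pr(Y_{\le t}=h)=x_t(h)$, and hence $x_0\,\mathbb EY\ge\xi$. ∎

## 3 Construction of the uncertainty set

### 3.1 Independent Stages

**Theorem 1.** Under Assumption 2, if $\tilde\xi_1,\dots,\tilde\xi_T$ are independent, then $z_{RO}(\epsilon)\le T\,z_{CC}(\epsilon)$ for all $0<\epsilon<1$.

*Proof.* Let $A$ be safe at cost $z$ with $\mathbb P(A)\ge1-\epsilon$, and let $\mathbb P_t$ be the law of stage $t$. Let $Q(h)$ be the probability that the history $h$, followed by a draw of the remaining stages, lies in $A$. Put $S(h)=\{y:Q(hy)>0\}$.

If $h$ has length $t-1$ and $Q(h)>0$, then $Q(h)=\int_{S(h)}Q(hy)\,\mathbb P_t(dy)$. So some $y\in S(h)$ satisfies $Q(hy)\ge Q(h)/\mathbb P_t(S(h))$. Starting from the empty history $h_0$, these choices give histories $h_1,\dots,h_T$ and sets $S_t=S(h_{t-1})$ with $\prod_t\mathbb P_t(S_t)\ge\mathbb P(A)$. Replace each $S_t$ by a $\sigma$-compact subset of the same probability, and set $\Xi=\prod_t\operatorname{conv}S_t$.

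For $\xi\in\Xi$ define a causal map $Y^t$ as follows. It follows $h_{t-1}$, then takes a finitely valued random point of $S_t$ with mean $\xi_t$, and then follows a continuation in $A$. These choices can be made measurably by the Jankov–von Neumann theorem. Since $A\subseteq\mathbb R^d_+$, we have $\sum_t\mathbb EY^t\ge\xi$. By Lemma 1, the policy $\sum_t\mathbb E\,x(Y^t)$ costs at most $Tz$ on $\Xi$. ∎

### 3.2 Independent Marginal Distributions

Let $L$ be the least positive integer with $(L/9)^L\ge4d(d+1)$, and define

$$\kappa_d=32(L+2)(J+1)=O\!\left(\frac{\log^2d}{\log\log d}\right).$$

**Theorem 2.** Under Assumption 2, suppose that the $d$ components of $\tilde\xi$ are independent and $0<\epsilon\le1/2$. For every $z>z_{CC}(\epsilon)$ there is a polytope $\Xi$ with

$$\mathbb P(\Xi)\ge1-(1+1/d)\epsilon\qquad\text{and}\qquad z_{RO}(\Xi)\le\kappa_d\,z.$$

In this subsection the index $i$ runs over scalar coordinates in the order of their stages. Our construction is causal coordinate by coordinate, which is more than is required.

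We run several copies of a chance-feasible policy on artificial inputs. A copy of *type* $s\in\mathcal T=\{1,2,4,\dots,2^J\}$ can be asked to serve at most $s$ coordinates, each at a level called its *cap*. The next lemma shows that typical data seldom exceed the caps, whichever coordinates are requested.

Let $\Gamma_j(\mu)$ be the probability that a sum of $j$ independent standard exponential variables is at most $\mu$, with $\Gamma_0\equiv1$. For $\mu\ge0$, this is the probability that a Poisson variable of mean $\mu$ is at least $j$. Given $s$ and $I\subseteq[d]$, call $i$ *open* if $|I\cap[i-1]|<s$.

**Lemma 3.** Let $A\subset\mathbb R^d_+$ be bounded and Borel, with $\mathbb P(A^c)<\epsilon_1<1$. Define $\mu_s$ by $\Gamma_s(\mu_s)=\epsilon_1$. For each $s\in\mathcal T$ and $I\subseteq[d]$ with $|I|\le s$, there are a path $y^{s,I}\in A$ and caps $a_i^{s,I}\ge0$ at the open coordinates, with the following properties.

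(i) The cap $a_i^{s,I}$ depends on $I$ only through $I\cap[i-1]$, and $y_i^{s,I}$ only through $I\cap[i]$. For $i\in I$, $y^{s,I}_i=a^{s,I}_i$.

(ii) The path $y^0=y^{s,\emptyset}$ is the same for all $s$.

(iii) $\displaystyle\sum_{i\text{ open},\ i\notin I}-\log\mathbb P\big(\tilde\xi_i\le2a_i^{s,I}\big)\le\mu_s.$

*Proof.* Let $F(h)$ be the probability that $h$, followed by a draw of the remaining coordinates, lies outside $A$. We build the path one coordinate at a time. We keep a state $(j,\mu)$, initially $(s,\mu_s)$, such that

$$F(h)<\Gamma_j(\mu).\tag{5}$$

Suppose that $j\ge1$ at coordinate $i$. Put

$$S=\{y:F(hy)<\Gamma_{j-1}(\mu)\},\qquad \pi=\mathbb P(\tilde\xi_i\notin S),\qquad \pi'=-\log(1-\pi).$$

By (5) and $\Gamma_j\le\Gamma_{j-1}$, we have $\pi<1$. For $y\in S$, the history $hy$ is a prefix of a point of $A$, so $S$ is a bounded subset of $\mathbb R_+$. Choose the cap $a\in S$ with $2a\ge\sup S$. Then $-\log\mathbb P(\tilde\xi_i\le2a)\le\pi'$.

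If $i\in I$, append $a$ and move to the state $(j-1,\mu)$. This preserves (5).

Suppose that $i\notin I$. Conditioning on whether the first exponential variable exceeds $\pi'$ gives

$$\Gamma_j(\mu)\le(1-\pi)\Gamma_j(\mu-\pi')+\pi\Gamma_{j-1}(\mu).$$

On the other hand,

$$F(h)\ge\mathbb E\big[F(h\tilde\xi_i)\mathbf 1\{\tilde\xi_i\in S\}\big]+\pi\Gamma_{j-1}(\mu).$$

By (5), some $y\in S$ therefore satisfies $F(hy)<\Gamma_j(\mu-\pi')$. Append it and move to $(j,\mu-\pi')$. As long as no element of $I$ has been reached, let all types append the same value, namely the one among their finitely many candidates with the least $F(hy)$. This preserves (5) for every type and gives (ii).

Once $j=0$, append any values that keep $F<1$. At the end $F$ is the indicator of $A^c$, so (5) shows that the path lies in $A$. Finally, (5) forces $\mu>0$ whenever $j\ge1$, which gives (iii). ∎

We now define the uncertainty set. Take $\epsilon_1=(1+\frac1{3d})\epsilon$ and a bounded set $A$ that is safe at cost $z$, with $\mathbb P(A^c)<\epsilon_1$. Let $\mathcal B$ be the set of $b\in\mathbb R^d_+$ satisfying

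$$b_i\le2a_i^{1,\emptyset}\quad\text{for all }i,\tag{6}$$

$$\#\{i\text{ open},\ i\notin I:\ b_i>2a_i^{s,I}\}<(L+1)s\quad\text{for all }s\in\mathcal T\setminus\{1\},\ |I|\le s.\tag{7}$$

This is a finite union of compact boxes, so $\Xi=\operatorname{conv}\mathcal B$ is a polytope. Put $W=16(L+2)$.

---

**Algorithm 1** Serving a point of $\Xi$ online

**Input:** $\xi\in\Xi$, revealed one coordinate at a time.

**Output:** a random collection of copies $(s,I)$.

- Start with one active copy $(s,\emptyset)$ of each type.
- At coordinate $i$, let $a_i^{(s)}$ be the cap of the active copy of type $s$. If $\xi_i=0$, go to the next coordinate.
- Call $s$ *eligible* if $Wa_i^{(s)}\ge\xi_i$. Select the eligible type that maximizes $s\,a_i^{(s)}$, breaking ties by a fixed rule. Denote the maximum by $\lambda_i$.
- With probability $\xi_i/(Wa_i^{(s)})$, add $i$ to the set $I$ of the selected copy. If now $|I|=s$, retire that copy and activate a new copy $(s,\emptyset)$.

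---

The active copy of type $1$ always has $I=\emptyset$, so it is eligible by (6).

*Proof of Theorem 2.* **Probability of $\Xi$.** By Lemma 3(iii), condition (6) holds with probability at least $e^{-\mu_1}=1-\epsilon_1$. Also by (iii), the count in (7) is stochastically dominated by a Poisson variable of mean $\mu_s$. Since $\epsilon_1\le2/3$, Markov's inequality gives $\mu_s\le3s$. Hence (7) fails for a given $(s,I)$ with probability at most

$$\Gamma_{(L+1)s}(\mu_s)\le\Gamma_s(\mu_s)\,\Gamma_{Ls}(\mu_s)\le\epsilon_1\Big(\frac{e\mu_s}{Ls}\Big)^{Ls}\le\epsilon_1\big(4d(d+1)\big)^{-s}.$$

There are at most $(d+1)^s$ sets $I$. Therefore

$$\mathbb P(\mathcal B^c)\le\epsilon_1\Big(1+\sum_{s\ge2}(4d)^{-s}\Big)\le(1+1/d)\epsilon.$$

**Number of copies.** Fix $\xi\in\Xi$ and write $\xi=\mathbb E_b\,b$, an average of finitely many points $b\in\mathcal B$. This representation is used only in the analysis. Fix a run of the algorithm. Let $n_s$ be the number of copies of type $s$ in that run, and let $n=\sum_sn_s$.

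For $b\in\mathcal B$, let $s(i,b)$ be the largest type with $b_i\le2a_i^{(s)}$. It exists by (6). Suppose $\xi_i>0$. If $s(i,b)$ is eligible, then $b_i\le2\lambda_i/s(i,b)$. Otherwise $b_i\le2\xi_i/W\le\xi_i/2$. Thus $b_i\le\xi_i/2+2\lambda_i/s(i,b)$ in both cases, and averaging gives

$$\frac{\xi_i}{\lambda_i}\le4\,\mathbb E_b\frac1{s(i,b)}.\tag{8}$$

If $s(i,b)=s<2^J$, then $b_i$ exceeds twice the cap of the active copy of type $2s$. By (7), and counting its own index set, each such copy accounts for at most $2s(L+2)$ coordinates. Consequently,

$$\sum_i\frac1{s(i,b)}\le\frac d{2^J}+2(L+2)(n-n_1)\le2(L+2)\,n.\tag{9}$$

Charge $1/s$ whenever an index is added to a copy of type $s$. Then $n$ is at most $J+1$ plus the total charge. The conditional expected charge at coordinate $i$ is $\xi_i/(W\lambda_i)$. By (8) and (9), these quantities sum to at most $n/2$ in every run. Hence $\mathbb En\le J+1+\mathbb En/2$, that is,

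$$\mathbb En\le2(J+1).\tag{10}$$

**The robust policy.** Define

$$\bar x(\xi)=W\Big\{2(J+1)\,x(y^0)+\mathbb E\sum_{\text{copies }(s,I)}\big[x(y^{s,I})-x(y^0)\big]\Big\}.$$

By Lemma 3(i) and (ii), a copy that has received no index by the end of stage $t$ contributes nothing to the stage-$t$ component of the sum. The contributions of the other copies are determined by the run up to that time. So $\bar x$ is a policy.

By (10), $\bar x(\xi)=\sum_yw_yx(y)$ with nonnegative weights on $A$ of total mass $2W(J+1)=\kappa_d$. At coordinate $i$, the selected copy supplies $a_i^{(s)}$ with probability $\xi_i/(Wa_i^{(s)})$, and all other contributions are nonnegative. Thus $\sum w_yy\ge\xi$, and Lemma 1(b) completes the proof. ∎

## 4 Lower bounds with discrete distributions

Each lower bound averages several scenarios. They are individually typical, so a convex set of high probability contains their average. They are coupled so that the average is hard to decompose online.

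### 4.1 General Dependence

**Example 1.** Let $m=d-1$ be even and let $j$ be uniform on $[m]$. Stage 1 reveals the forecast $\tilde\xi_1=j$, and stage 2 reveals a unit demand for product $j$. Capacity $x_0$ is bought at unit price and must be divided among the products at stage 1. Clearly $z_{CC}(\epsilon)\le1$.

A convex set of probability $1-\epsilon$ contains both scenarios $j$ and $m+1-j$ for at least $(1-2\epsilon)m$ values of $j$. All their midpoints have the same forecast, and the midpoint for $j$ demands half a unit of product $j$. Hence $z_{RO}(\epsilon)\ge(\frac12-\epsilon)m$.

### 4.2 Independent Stages

With independent stages there is no forecast for averaging to destroy. Nevertheless, Theorem 1 cannot be improved.

**Theorem 3.** For all $T\ge2$ and $\epsilon,\epsilon',\eta\in(0,1)$, there is a linear covering problem with $T$ independent, finitely supported stages such that $z_{CC}(\epsilon)\le1$ and $z_{RO}(\epsilon')\ge T-\eta$.

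*Proof.* Put $\beta=1-\epsilon'$ and $r=\lceil2/\beta\rceil$. We will choose large integers $j$, $k$ and $H$, in that order.

**The instance.** Each stage has $k$ slots. A *test* is a tuple $e=(s,i,i',t,l,c,c')$ with stages $s<t$, slots $i<i'$ and $l$, and $c<c'$ in $[r]$. Let $\mathcal E$ be the set of tests. Each slot holds an independent uniform symbol from $\mathbb Z_H^{\mathcal E}$, encoded as a unit vector. This defines $\mathbb P$. A scenario $y$ fails $e$ if

$$y_{si}(e)+y_{si'}(e)=y_{tl}(e).$$

Let $A$ be the set of scenarios that fail no test. Then $\mathbb P(A^c)\le|\mathcal E|/H\le\epsilon$ for large $H$. Use the problem of Lemma 2. Suppose that $\Xi$ is convex, $\mathbb P(\Xi)\ge\beta$ and $z_{RO}(\Xi)<z$.

**The coupling.** Construct scenarios $G^1,\dots,G^r$. For each test $e$ as above, set

$$G^{c''}_{tl}(e)=G^c_{si}(e)+G^{c'}_{si'}(e)\qquad\text{for all }c''\in[r].$$

Let all other entries be independent and uniform. Each $G^{c''}$ has law $\mathbb P$, because at least one of the two summands is a free entry of a different scenario.

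The number $n$ of these scenarios lying in $\Xi$ satisfies $\mathbb E\,n(n-1)\ge r\beta(r\beta-1)\ge r^2\beta^2/2$. We can therefore fix $c<c'$ such that $X=(G^c+G^{c'})/2$ lies in $\Xi$ with probability $p\ge\beta^2/2$.

**The bound.** Let $Y=Y(X)$ be given by Lemma 2. Let $N_t$ count the slots of stage $t$ in which $Y$ agrees with $G^c$ or $G^{c'}$. On $\{X\in\Xi\}$ we have $z\,\mathbb E[N_t\mid X]\ge k$.

Call stage $s$ *mixed* if $Y_{si}=G^c_{si}$ and $Y_{si'}=G^{c'}_{si'}$ for some $i<i'$. Since $Y$ fails no test, a mixed stage $s$ forces $N_t=0$ for all $t>s$.

Condition on all scenarios before stage $s$, on $X_s$, and on the auxiliary randomness of $Y$. This determines $Y_s$. In each slot, the two symbols are assigned to $c$ and $c'$ by an independent fair coin. If $N_s\ge j$, at most $j+1$ outcomes of the coins in the first $j$ agreeing slots leave the stage unmixed.

Thus, outside an event of probability $\delta=T(j+1)2^{-j}$, at most one stage has $N_t\ge j$, and so $\sum_tN_t\le k+Tj$. It follows that $kTp\le z\,[(k+Tj)p+kT\delta]$, whence

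$$z\ge\frac{T}{1+Tj/k+2T\delta/\beta^2}.$$

Taking $j$ and then $k$ large proves the theorem. ∎

### 4.3 Independent Marginal Distributions

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/2]$ and all sufficiently large $d$, some linear covering problem with $d$ independent components satisfies

$$z_{CC}(\epsilon)\le1\qquad\text{and}\qquad z_{RO}\big((1+1/d)\epsilon\big)\ge c\,\frac{\log^2d}{(\log\log d)^6}.$$

The construction combines two obstacles, each worth roughly one logarithm. Within a *level*, the decision maker cannot tell which demands come from the same scenario. Across levels, it cannot tell a small demand in a heavily weighted scenario from a large demand in a lightly weighted one.

*Proof.* For a large integer $D$, put

$$B=D^6,\qquad H=D^{20},\qquad \ell=\lceil\log_2D\rceil,\qquad r=8\ell.$$

**Step 1: the distribution.** A *symbol* is an array $v\in\mathbb Z_H^{\{0,\dots,\ell\}\times[D]}$. There are $M\ge D^{40D}$ symbols. A *slot* $(j,a,w_{>j},\rho)$ consists of a level $j\in[D]$, a position $a\in[D]$, a word $w_{>j}\in[B]^{D-j}$ and a replica $\rho\in[D^4]$. There are at most $D^{6D+6}$ slots. The stages are the pairs $(j,a)$ in lexicographic order.

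There is one coordinate for each slot and symbol. Each slot independently receives a Poisson$(2B)$ number of *light* items of size $1$, and a Poisson$(D^2)$ number of *heavy* items of size $D$. Items carry independent uniform symbols. A coordinate of $\tilde\xi$ is the total size of the items with that slot and symbol. The coordinates are independent by Poisson splitting.

Call the item counts *full* if every slot has at least $B$ light items and one heavy item. By Chernoff's bound, they are full with probability at least $1-D^{-2}$.

**Step 2: the safe set.** For $w\in[B]^D$, the *chain* $(w,\rho)$ consists of the $D^2$ slots $(j,a,w_{>j},\rho)$. Consider symbols $v,v'$ in distinct slots of a chain, at positions $a,a'$. They *conflict* if $v(b,a')=v'(b,a)$ for some $b$.

Let $A$ be the set of vectors $y$ such that:

- every entry is $0$, $1$ or $D$;
- each slot has at most $3D^2$ entries equal to $D$;
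- for each $w$, at most $D^2$ of the $D^4$ chains $(w,\rho)$ contain two conflicting symbols in the support of $y$.

In a given slot, two items share a symbol with probability at most $9B^2/M$, and there are more than $3D^2$ heavy items with probability at most $e^{-D^2}$. A given chain contains a conflict with probability at most $D^4\cdot9B^2(\ell+1)/H\le9D^{-3}$. Replicas are independent, so the last condition fails for a given $w$ with probability at most $(9e/D)^{D^2}$. Union bounds give $\mathbb P(A^c)\le D^{-2}$.

Use the problem of Lemma 2. Steps 3 to 5 prove that

$$\Xi\text{ convex},\quad\mathbb P(\Xi)\ge1-2D^{-2},\quad z_{RO}(\Xi)<z\qquad\Longrightarrow\qquad z\ge\frac{D^2}{4r^2}.\tag{11}$$

**Step 3: planted symbols.** A *gadget* is a tuple $(j,w_j,\dots,w_D,\rho)$. It plants one symbol $v_a$ in each slot $(j,a,w_{>j},\rho)$, $a\in[D]$. Thus every slot receives $B$ planted symbols. Draw the following independently:

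- a uniform key $\beta\in[B]^D$;
- a uniform matrix $\tau^{w,\rho,b}\in\mathbb Z_H^{D\times D}$ for each $w\in[B]^D$, replica $\rho$ and $b\in[\ell]$;
- for each gadget and position $a$, a uniform list $\Lambda_a\subset[r]$ of size $r/2$, and a uniform *color* $c_a\in\Lambda_a$.

For a given gadget, let $w^*=(\beta_1,\dots,\beta_{j-1},w_j,\dots,w_D)$. For $b\in[\ell]$, let $v_a(b,\cdot)$ be the $a$-th row of $\tau^{w^*,\rho,b}$ if the $b$-th binary digit of $j-1$ is $0$, and the $a$-th column otherwise. Set $v_a(0,a')=v_{a'}(0,a)$ if $a'<a$ and $c_{a'}\notin\Lambda_a$. Let the remaining entries be fresh uniform variables.

Call a gadget *promoted* if $w_j=\beta_j$. The unpromoted gadgets of one replica use distinct words $w^*$, since their level is the first place at which $w^*$ differs from $\beta$. The promoted gadgets of one replica and one level also use distinct words. Within a gadget, an entry is shared only by two symbols of different colors.

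Consequently, given the key, lists and colors, each of the following families consists of independent uniform symbols:

- $\mathcal F^{0,c}$, the symbols of color $c$ in all unpromoted gadgets;
- $\mathcal F^{j,c}$, the symbols of color $c$ in the promoted gadgets of level $j\in[D]$.

**Step 4: the average.** We embed each family in a scenario $G^{j,c}$, $0\le j\le D$. Draw its item counts independently of everything else, conditioned on being full. Give the symbols of $\mathcal F^{0,c}$ to light items of $G^{0,c}$ in their slots. For $j\ge1$, give those of $\mathcal F^{j,c}$ to heavy items of $G^{j,c}$. Give all other items fresh uniform symbols.

Each scenario has law $\mathbb P$ conditioned on fullness, so it lies outside $\Xi$ with probability at most $3D^{-2}$. There are $r(D+1)$ scenarios. Hence the convex combination

$$X=\frac1{2r}\sum_{c=1}^rG^{0,c}+\frac1{2rD}\sum_{j=1}^D\sum_{c=1}^rG^{j,c}$$

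lies in $\Xi$ with probability at least $1/2$.

Every planted symbol contributes exactly $1/(2r)$ to its coordinate of $X$, whether or not its gadget is promoted. Let $Z$ be the contribution of the remaining items. In a slot of level $j$, planting uses $B-1$ light items from the scenarios $G^{0,c}$ together, and one heavy item from the scenarios $G^{j,c}$ together. These numbers are deterministic, and the weights do not depend on $c$. Therefore $Z$ is independent of all the variables of Step 3.

**Step 5: the surviving gadgets.** Let $Y=Y(X)$ be given by Lemma 2. Fix a replica $\rho$ and consider the $D$ gadgets $(j,\beta_j,\dots,\beta_D,\rho)$. Their symbols $v^1,\dots,v^{D^2}$, listed by stage, lie on the chain $(\beta,\rho)$. Write $Y(v^t)$ for the corresponding entry of $Y$. Lemma 2 and Step 4 give

$$z\sum_t\mathbb EY(v^t)\ge\frac{D^2}{4r}.\tag{12}$$

We first bound the contribution of entries equal to $D$. Suppose that $v^t$ has level $j$. Condition on $Z$, on the auxiliary randomness of $Y$, and on all variables of Step 3 except $\beta_j$. Symbols planted up to level $j$ do not involve $\beta_j$. So the slot of $v^t$, its $B$ planted symbols, and the entries of $Y$ in that slot are determined, while $v^t$ is a uniform choice among those $B$ symbols. They are distinct except with probability $B^2/M$. The contribution to $\sum_t\mathbb EY(v^t)$ is therefore at most

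$$D^2\cdot D\,\Big(\frac{3D^2}B+\frac{B^2}M\Big)\le1.$$

Next, call $t$ *clean* if $Y(v^t)>0$ and $v^t$ conflicts with no symbol of an earlier clean index. All $D$ gadgets use the word $w^*=\beta$. For two different levels, some matrix is read by rows at one level and by columns at the other. Hence any two of the $v^t$ from different levels conflict, and all clean indices belong to one gadget. Let $C_t$ be the set of colors of the clean indices before $t$. Then $t$ can be clean only if $C_t$ is contained in the list of $v^t$.

Condition on $Z$, on the auxiliary randomness, and on all variables of Step 3 except the lists and colors of $v^1,\dots,v^{D^2}$. Reveal these in order. The color of $v^t$ affects only later stages of $X$. It is thus still uniform in its list once it is known whether $t$ is clean.

- While $|C_t|<r/4$, each clean index adds a new color with probability at least $1/2$. The expected number of such indices is at most $r/2$.
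- Once $|C_t|\ge r/4$, the next list contains $C_t$ with probability at most $2^{-r/4}\le D^{-2}$. The expected number of further clean indices is at most $1$.

If $Y$ has no conflict on the chain, every $t$ with $Y(v^t)>0$ is clean. Since $Y\in A$, conflicts occur in at most a fraction $D^{-2}$ of the replicas, and each replica has $D^2$ indices. Averaged over $\rho$, the sum in (12) is therefore at most $1+(r/2+1)+1\le r$. This proves (11).

**Step 6: dimension and risk level.** The construction has $\exp(O(D\log^2D))$ coordinates. Given $d$, take the largest $D$ for which it has at most $d-1$, so that $D$ is of order $\log d/(\log\log d)^2$. Pad it to $d-1$ coordinates with zeros.

Add an independent Bernoulli coordinate that vanishes with probability $(1-\epsilon)/(1-D^{-2})$, and require it to vanish on $A$. The new safe set has probability at least $1-\epsilon$. By Lemma 2(b), a set of finite robust value contains no point at which this coordinate is positive. If such a set has probability at least $1-(1+1/d)\epsilon$, its zero slice has conditional probability at least $(1-D^{-2})(1-1/d)\ge1-2D^{-2}$. Now (11) gives the theorem. ∎

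## 5 Approximation with Gaussian distributions

We now drop Assumption 2. A general convex problem has no natural cost ratio, so we measure the loss by how far the uncertainty set must be contracted about the mean.

**Theorem 5.** Let $\Sigma\succ0$ and $0<\epsilon\le0.05$. Suppose that some policy satisfies $g\le z$ with probability at least $1-\epsilon$ under $N(\hat\theta,\Sigma)$. For $r\ge0$ put

$$\kappa=18\big(2J+\Phi^{-1}(1-\epsilon)+r+4\big).$$

Then there is a compact convex set $\Xi$ such that:

(i) $\Xi$ has probability at least $1-\epsilon$ under $N(\theta,\Sigma)$ whenever $|\Sigma^{-1/2}(\theta-\hat\theta)|\le r$;

(ii) $z_{RO}\big(\hat\theta+(\Xi-\hat\theta)/\kappa\big)\le z$.

The lower triangular Cholesky factor of $\Sigma$ and its inverse are causal. We may therefore take $\hat\theta=0$ and $\Sigma=I$. Fix a compact set $A$ that is safe at cost $z$, on which the policy is continuous, with $\gamma(A)\ge0.949$. In this section causality is meant coordinate by coordinate.

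We use two classical results.

**Triangular transport** [19,20]. The increasing triangular map $R$ that sends $G\sim\gamma$ to $\gamma(\cdot\mid A)$ is causal and satisfies

$$\mathbb E|R(G)-G|^2\le2\log\frac1{\gamma(A)}\le\frac19.\tag{13}$$

**Filtering** [21,22]. Let $dO_\tau=sV_\tau\,d\tau+dW_\tau$ on a finite interval, where $V$ is bounded and independent of the Brownian motion $W$. Put $f_\tau=\mathbb E[V_\tau\mid O_{\le\tau}]$. The innovation process $O_\tau-s\int_0^\tau f_u\,du$ is a standard Brownian motion, and the mutual information is $I(V;O)=\frac{s^2}2\int\mathbb E(V_\tau-f_\tau)^2d\tau$.

The first lemma lets us correct errors of bounded norm.

**Lemma 4.** There is a causal map $Y$ from the ball $\{|u|\le2/5\}$ into $A$ with $\mathbb EY(u)=u$.

*Proof.* Define

$$e(w)=\mathbb ER(G+w)-w=\mathbb E\big[(R(G)-G)\,e^{\langle w,G\rangle-|w|^2/2}\big].$$

By (13) and the Cauchy–Schwarz inequality, on the unit ball we have $|e(w)|\le\frac13\exp(\frac12)<0.55$, and the derivative of $e$ has norm at most $\frac{\sqrt2}3\exp(\frac12)<1$. So $w\mapsto u-e(w)$ is a contraction of the unit ball.

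The map $e$ is causal. Hence the iterates started at $0$ are causal functions of $u$, and so is their limit $w(u)$. Take $Y(u)=R(G+w(u))$, which lies in $A$ almost surely. ∎

The second lemma says that a Gaussian vector generated online can correlate with an adapted process almost as well as any other Gaussian vector.

**Lemma 5.** Let $X$ be a finitely valued random vector, and let $V_i=v_i(X_{\le i})$ satisfy $\mathbb E|V|^2\le1$. Let $G\sim\gamma$ be coupled with $X$ in any way. There is a causal map $Y$ such that $Y(u)$ has a density for every $u$, $Y(X)\sim\gamma$, and $\Delta=\mathbb E\langle V,Y(X)\rangle$ satisfies

$$\Delta\ge0,\qquad\mathbb E\langle V,G\rangle\le(4J+1)\Delta+1.$$

*Proof.* For $s\in\{1,2,4,\dots,2^J\}$, let $dO^s_\tau=sV_{\lceil\tau\rceil}d\tau+dW^s_\tau$ on $[0,d]$. The Brownian motions are independent of each other and of $(X,G)$. Let $f^s$ be the filter, let $Y^s$ be the vector of unit increments of the innovation process, and put $c_s=\int_0^d\mathbb E(V_{\lceil\tau\rceil}-f^s_\tau)^2d\tau$. Then $Y^s\sim\gamma$ and

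$$\mathbb E\langle V,Y^s\rangle=s\int_0^d\mathbb E\big[V_{\lceil\tau\rceil}(V_{\lceil\tau\rceil}-f_\tau^s)\big]d\tau=sc_s.$$

Let $Y$ be the $Y^s$ with the largest value of $sc_s$, so that $\Delta=\max_ssc_s$.

To define $Y(u)$ for any $u$, extend the $v_i$ by zero and apply the same filter to the observation with drift $sv_i(u_{\le i})$. This map is causal. Its output has a density, because by the Cameron–Martin theorem the law of this observation is equivalent to that of $O^s$.

Put $V^s=\mathbb E[V\mid O^s]$. Then $\mathbb E|V-V^s|^2\le c_s\le\Delta/s$ and $I(V;O^s)\le s\Delta/2$. By data processing, and conditional independence given $V$,

$$I(G;O^1)\le\Delta/2,\qquad I(G;O^s,O^{2s})\le3s\Delta/2.$$

A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to $\gamma$. Hence $\mathbb E\big|\mathbb E[G\mid O]\big|^2\le2I(G;O)$ for any observation $O$. The Cauchy–Schwarz inequality now gives

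$$\mathbb E\langle V^1,G\rangle\le\sqrt\Delta,\qquad\mathbb E\langle V^{2s}-V^s,G\rangle\le2\sqrt{\Delta/s}\,\sqrt{3s\Delta}\le4\Delta,$$

and $\mathbb E\langle V-V^{2^J},G\rangle\le\sqrt{\Delta d/2^J}\le\sqrt\Delta$. Sum these bounds and use $2\sqrt\Delta\le\Delta+1$. ∎

*Proof of Theorem 5.* Put $\rho=1+\Phi^{-1}(1-\epsilon)+r$ and $\kappa_0=4J+2\rho+6$, so that $\kappa=9\kappa_0$.

**Discretization.** Let $\bar G$ be a finitely valued function of $G\sim\gamma$ with $\mathbb E|\bar G-G|^2\le1/6$. Denote its support by $\mathcal S$ and its probability vector by $p$. Let $\Omega$ be the finite set of pairs $\omega=(S,u_\omega)$, where $S\subseteq\mathcal S$ is nonempty and $u_\omega\in d^{-1/2}\mathbb Z^d$ lies within distance $\rho+1$ of $\operatorname{conv}S$. For each $\omega$, fix a probability vector $\nu_\omega$ supported on $S$ whose mean is within $\rho+1$ of $u_\omega$.

Let $\mathcal M$ be the convex set of mean functions $m(u)=\mathbb EY(u)$ of causal maps from $\{u_\omega:\omega\in\Omega\}$ into $A$. We claim that there are $m\in\mathcal M$ and $\phi\in\mathbb R^{\mathcal S}$ with

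$$p\cdot\phi\le1,\qquad\nu_\omega\cdot\phi\ge|u_\omega/\kappa_0-m(u_\omega)|\quad\text{for all }\omega.\tag{14}$$

**Duality.** For fixed $m$, linear programming duality shows that the least value of $p\cdot\phi$ under the constraints indexed by $\omega$ is

$$\max\Big\{\sum_\omega\mu_\omega\big\langle q_\omega,\,u_\omega/\kappa_0-m(u_\omega)\big\rangle:\ \mu\ge0,\ \sum_\omega\mu_\omega\nu_\omega=p,\ |q_\omega|\le1\Big\}.$$

The variables $(\mu_\omega,\mu_\omega q_\omega)_\omega$ range over a compact convex set. The objective is linear in them and affine in $m$. By the minimax theorem, it suffices to find, for each feasible $(\mu,q)$, an $m\in\mathcal M$ that makes the objective at most $5/6$.

Draw $\omega\sim\mu$, then $\bar G\sim\nu_\omega$, and then $G$ from its conditional law given $\bar G$. Thus $G\sim\gamma$. Put $X=u_\omega$ and $V_i=\mathbb E[q_{\omega,i}\mid X_{\le i}]$, so that $\mathbb E|V|^2\le1$. Since $m$ is causal, the objective equals $\mathbb E\langle V,X/\kappa_0-m(X)\rangle$.

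Apply Lemma 5 and choose $m(u)=\mathbb ER(Y(u))$. Then

$$\mathbb E\langle V,X\rangle\le\mathbb E\langle V,G\rangle+\rho+2\le(4J+1)\Delta+\rho+3.$$

By (13), $\mathbb E\langle V,m(X)\rangle\ge\Delta-1/3$. The objective is therefore at most $(\rho+3)/\kappa_0+1/3\le5/6$. This proves (14).

**The uncertainty set.** Taking singletons $S$ in (14) shows that $\phi\ge0$. So $S^*=\{\phi\le3\}$ has $p$-probability at least $2/3$. Let $\Xi$ be the closed $\rho$-neighborhood of $\operatorname{conv}S^*$. The $1$-neighborhood has Gaussian measure at least $2/3-1/6=1/2$, so (i) follows from the Gaussian isoperimetric inequality.

For $\xi\in\Xi$, let $u$ be its coordinatewise rounding to $d^{-1/2}\mathbb Z^d$. Then $|u-\xi|\le1/2$ and $(S^*,u)\in\Omega$. By (14), the causal residual $\zeta=\xi/\kappa_0-m(u)$ has norm at most $3.2$.

With probability $1/9$ use the causal map with mean $m(u)$. With probability $8/9$ apply Lemma 4 to $\zeta/8$. The result is a causal map into $A$ with mean $\xi/(9\kappa_0)=\xi/\kappa$. Lemma 1(a) gives (ii). ∎

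## 6 Applications

Following [3], let $\Theta$ be a credible set for the parameter of a family $\{\mathbb P_\theta\}$, computed from $N$ sample paths. Define $z_B(\epsilon)$ as in (1), with the probability replaced by its infimum over $\theta\in\Theta$. This is the multi-stage Bayesian distributionally robust chance-constrained value.

### 6.1 Credible Intervals for Independent Demands

Suppose that $\mathbb P_\theta=\bigotimes_i\mathbb P_{\theta_i}$, with each marginal stochastically increasing in a scalar parameter. Poisson and exponential laws parametrized by their means are examples. Let $\Theta$ be a product of compact credible intervals.

**Corollary 1.** Under Assumption 2, for $\epsilon\le1/2$ and $z>z_B(\epsilon)$, there is a polytope $\Xi$ with $\inf_{\theta\in\Theta}\mathbb P_\theta(\Xi)\ge1-(1+1/d)\epsilon$ and

$$z_B\big((1+1/d)\epsilon\big)\le z_{RO}(\Xi)\le\kappa_d\,z.$$

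*Proof.* Apply Theorem 2 at the upper corner $\bar\theta$ of $\Theta$. The set $\mathcal B$ defined by (6) and (7) is downward closed in $\mathbb R_+^d$. Hence $\mathbb P_\theta(\Xi)\ge\mathbb P_\theta(\mathcal B)\ge\mathbb P_{\bar\theta}(\mathcal B)$ for all $\theta\in\Theta$. Any policy that is robustly feasible on $\Xi$ then satisfies the distributionally robust constraint. ∎

### 6.2 Credible Ellipsoids for Gaussian Means

Suppose that $\Sigma$ is known and the mean has a flat prior. The $(1-\alpha)$ credible ellipsoid is the set of parameters in Theorem 5(i), with $\hat\theta$ the sample mean and $r=(\chi^2_{d,1-\alpha}/N)^{1/2}$. It is also an exact confidence set.

Any policy that satisfies the Bayesian constraint with $\epsilon\le0.05$ meets the hypothesis of Theorem 5. The resulting set $\Xi$ has true probability at least $1-\epsilon$ with confidence $1-\alpha$. For fixed $\alpha$ and $\epsilon$, the contraction factor is $O(\log d+\sqrt{d/N})$.

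## 7 Conclusion

A multi-stage chance constraint need not have an exact robust reformulation over a convex set of the required probability, even when the distribution is known and the set is tailored to the problem. For covering problems, the worst-case loss is exactly $T$ with independent stages and $(\log d)^{2+o(1)}$ with independent marginals. For Gaussian data, a logarithmic contraction suffices in every convex problem.

Our upper bounds are existence results. Their sets are built from a chance-feasible policy, and we do not claim an efficient way to find them. Two quantitative questions also remain. The bounds in (4) differ by a factor $(\log\log d)^5$, and we do not know whether the logarithm in Theorem 5 can be replaced by a constant.
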